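\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbf{X}}

\title{For Shared Microexponents,\\ One Weighted Average Bounds the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
This paper gives a short proof of the distribution-free lower bound of Rouhani
et al.\ on the quantization signal-to-noise ratio (QSNR) of formats with shared
microexponents. The constant in that bound is a weighted average of the block
size and the sub-block size. The same weights bound the squared error of each
single element, so the theorem follows by summation. The argument keeps the
original constant and treats all vector lengths and shift widths at once. It
also covers mantissa saturation, which the original proof leaves out.
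\end{abstract}

\section{Introduction}
Narrow data formats reduce the cost of deep learning by letting many values
share one exponent. The price is that a single large value coarsens the
representation of its neighbors. The shared microexponent (MX) formats of
Rouhani et al.~\cite{rouhani} limit this effect by letting small sub-blocks
shift the common exponent downward. Working in their framework of Block Data
Representations (BDR), those authors give a lower bound on the QSNR that holds
for every input distribution.

Their proof counts the sub-blocks at each shift, estimates noise and signal in
terms of these counts, and then eliminates the counts from the quotient. We
replace that calculation with two observations:

\begin{itemize}[leftmargin=*]
\item Up to a factor set by the mantissa width, the squared error of an element
is at most a fixed weighted average of the largest square in its block and the
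largest square in its sub-block.
\item The largest square in a group is at most the sum of the squares in that
group.
\end{itemize}

Adding over the elements then gives the bound in its final form. No outside
result is needed.

\section{Quantization Overview}\label{sec:format}
This section specifies the quantizer analyzed in~\cite[Sec.~IX]{rouhani}. Its
parameters are the mantissa width $m\ge1$, the block and sub-block sizes
$k_1\ge k_2\ge1$, the exponent width $d_1=8$, and the shift width $d_2\ge0$.
The largest available shift is $\beta=2^{d_2}-1$.

\vspace{5pt}\noindent\textbf{Blocks and Sub-blocks.}
The elements of $\X=[x_1,\dots,x_N]$ are partitioned into blocks of size at
most $k_1$, and each block is partitioned into sub-blocks of size at most
$k_2$. Let $a_i$ be the largest magnitude in the block containing $x_i$, and
let $b_i$ be the largest magnitude in its sub-block. Thus
\[
|x_i|\le b_i\le a_i .
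\]
A block of zeros is encoded exactly.

\vspace{5pt}\noindent\textbf{Two-level Scaling.}
In a nonzero block, the shared exponent and the sub-block shift that apply to
$x_i$ are
\begin{equation}\label{eq:exponents}
E_i=\lfloor\log_2a_i\rfloor,\qquad
\tau_i=\min\bigl(\beta,\;E_i-\lfloor\log_2b_i\rfloor\bigr),
\end{equation}
where $\lfloor\log_20\rfloor=-\infty$. The resulting scale is
$\sigma_i=2^{E_i-\tau_i}$.

\vspace{5pt}\noindent\textbf{Rounding.}
An element is stored as a sign and $m$ mantissa bits, one of which precedes the
binary point. The values available for $x_i$ therefore form the grid
\begin{equation}\label{eq:grid}
\bigl\{\,j\,2^{1-m}\sigma_i \;:\; j\in\mathbb Z,\ |j|\le2^m-1\,\bigr\}.
\end{equation}
The quantized element $Q(\X)_i$ is a grid point nearest to $x_i$, with ties
broken arbitrarily. In particular, a value beyond the end of the grid
saturates.

\vspace{5pt}\noindent\textbf{Exponent Range.}
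As in~\cite{rouhani}, the shared exponent is taken to be stored exactly. This
is the only role of $d_1=8$: eight bits hold the exponent of every normal FP32
number.\footnote{The convention matters only for nonzero blocks that contain no
normal number, and the theorem itself requires it. If $E_i$ were clamped below
at $-127$, the formats in Table~\ref{tab:mx} would round $\X=[2^{-149}]$ to
zero, giving a QSNR of $0$\,dB.}

\section{Numerical Fidelity}
For a random vector with $0<\mathbb E\lVert\X\rVert^2<\infty$, fidelity is
measured in decibels by
\begin{equation}\label{eq:qsnr}
\text{QSNR}=-10\log
\frac{\mathbb E\lVert Q(\X)-\X\rVert^2}{\mathbb E\lVert\X\rVert^2}.
\end{equation}
The norm is Euclidean, $\log$ has base ten, and zero noise gives
$\text{QSNR}=+\infty$.

\vspace{5pt}\noindent\textbf{The Lower Bound.}
The following is Theorem~1 of~\cite{rouhani}.

\begin{theorem}[Rouhani et al.]\label{thm:main}
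For every $N\ge1$ and every distribution of FP32 vectors $\X$ of length $N$ for
which \eqref{eq:qsnr} is defined, the BDR quantizer of Section~\ref{sec:format}
satisfies
\begin{equation}\label{eq:main}
\text{QSNR}\ge6.02\,m+10\log
\frac{2^{2\beta}}{\min(N,k_1)+(2^{2\beta}-1)k_2}.
\end{equation}
\end{theorem}

Section~\ref{sec:proof} contains the proof. Its starting point is that the
fraction in \eqref{eq:main} equals $1/C$, where
\begin{equation}\label{eq:C}
C=\theta\min(N,k_1)+(1-\theta)k_2,\qquad\theta=2^{-2\beta}.
\end{equation}
Thus $C$ is an effective block size. It equals the actual block size when no
shift is available, and each further unit of $\beta$ divides its distance from
$k_2$ by four.

\vspace{5pt}\noindent\textbf{Tightness.}
An example shows how little the bound loses. Let $N=k_1$ and $u=2^{-m}$. Fill
one sub-block of size $k_2$ with $[1+u,u,\dots,u]$, and set every other element
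to $2^{-\beta}u$. That sub-block has scale $1$, and the others have scale
$2^{-\beta}$. Every element is exactly half a step from its grid, so
\begin{align*}
\lVert Q(\X)-\X\rVert^2&=u^2\bigl(k_2+\theta(k_1-k_2)\bigr)=u^2C,\\
\lVert\X\rVert^2&=1+2u+u^2C .
\end{align*}
Table~\ref{tab:mx} evaluates this example for the three MX formats
of~\cite{rouhani}. In each case its elements are FP32 numbers.

\begin{table}[ht]
\centering
\caption{QSNR in dB, to two decimals, for $N=k_1=16$, $k_2=2$, $d_2=1$}
\label{tab:mx}
\begin{tabular}{|l|c|c|c|}
\hline
 & MX9 & MX6 & MX4\\ \hline
Mantissa width $m$ & 7 & 4 & 2\\ \hline
Bound \eqref{eq:main} & 34.74 & 16.68 & 4.64\\ \hline
Example & 34.81 & 17.27 & 7.29\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
Error analyses of block formats are either statistical or worst-case. Among the
statistical ones, Soloveychik et al.~\cite{soloveychik} bound inner-product
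errors for Gaussian vectors in block floating-point, and Chen et
al.~\cite{chen} derive approximate QSNR formulas under a Gaussian model. These
results do not give a guarantee for arbitrary distributions.

Worst-case bounds for a single shared scale are standard: one bounds each error
by a multiple of the block maximum and sums. Colbert et
al.~\cite[Thm.~4.3]{colbert} give a recent bound of this kind, in which clipped
elements are counted separately. Our summation step is this standard argument,
applied to two partitions. Our elementwise bound \eqref{eq:round} is a block
analogue of the usual error model for floating-point rounding with gradual
underflow~\cite[Ch.~2]{higham}.

The closest work is the original proof~\cite[Sec.~IX]{rouhani}, which is the
only earlier proof of Theorem~\ref{thm:main} known to us. We keep two of its
ideas: estimating the error from the grid spacing, and charging noise to the
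largest element of a group. That proof introduces the number $r_\tau$ of
sub-blocks with shift $\tau$ and treats the maximal shift separately. It
obtains a quotient of two weighted sums of the $r_\tau$, splits the quotient
into three terms, and bounds these using $r_0\ge1$ and a further inequality
between weighted sums. It then passes from $N=k_1$ to other lengths. Here all
of these steps are replaced by summing the one-line inequality
\eqref{eq:average}, whose use is the contribution of this paper.

The shorter proof also covers two cases that the original, as written, does
not. For $\beta=0$, the signal estimate in~\cite{rouhani} is an empty sum and
cannot serve as a denominator. Under saturation, the elementwise estimate
$2^{-m}\sigma_i$ used there can fail. For example, with $m=2$ and
$\sigma_i=1$, the value $15/8$ becomes $3/2$, an error of $3/8>1/4$. Neither
case needs separate treatment below.

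\section{Conclusion}
This paper derives the QSNR guarantee for shared microexponents from one
weighted average. The weights depend only on the largest available shift, so
the shifts that actually occur never have to be counted. The same weights
identify the constant in the guarantee as an effective block size.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Put $u=2^{-m}$ and $t_i=\max(2^{-\beta}a_i,\,b_i)$, and let $\theta$ and $C$ be
as in \eqref{eq:C}. In a nonzero block, \eqref{eq:exponents} says that
\[
E_i-\tau_i=\max\bigl(E_i-\beta,\;\lfloor\log_2b_i\rfloor\bigr)
=\lfloor\log_2t_i\rfloor,
\]
so $\sigma_i\le t_i<2\sigma_i$. The symmetric grid \eqref{eq:grid} therefore
has spacing $2u\sigma_i\le2ut_i$ and largest point
$2\sigma_i(1-u)\ge t_i-ut_i$. Hence every point of $[-t_i,t_i]$ lies within
$ut_i$ of the grid. Since $|x_i|\le b_i\le t_i$,
\begin{equation}\label{eq:round}
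|Q(\X)_i-x_i|\le u\,t_i .
\end{equation}
This also holds in a zero block, where there is no error.

Next,
\begin{equation}\label{eq:average}
t_i^2=\max(\theta a_i^2,\,b_i^2)\le\theta a_i^2+(1-\theta)b_i^2 .
\end{equation}
Indeed, the right side is at least $\theta a_i^2$ because $\theta\le1$, and at
least $b_i^2$ because $a_i\ge b_i$.

In the sum $\sum_ia_i^2$, each block contributes its largest square once for
each of its elements. Thus $\sum_ia_i^2\le\min(N,k_1)\lVert\X\rVert^2$, and
likewise $\sum_ib_i^2\le k_2\lVert\X\rVert^2$. Squaring \eqref{eq:round} and
summing now gives, for every $\X$,
\begin{align*}
\lVert Q(\X)-\X\rVert^2
&\le u^2\Bigl(\theta\sum_ia_i^2+(1-\theta)\sum_ib_i^2\Bigr)\\
&\le u^2C\,\lVert\X\rVert^2 .
\end{align*}
Taking expectations yields $\text{QSNR}\ge20\,m\log2-10\log C$. Since
$20\log2>6.02$, this proves \eqref{eq:main}.\hfill$\blacksquare$

\end{document}
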